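# Persistent IMLE: Learning One-Step Generators by Regression and Best-of-Two Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit maximum likelihood estimation (IMLE) fits a generator by pulling the nearest of $m$ samples towards each data example. In high dimensions it can prefer a collapsed model to the true distribution unless $m$ is exponentially large. We study a variant in which each example keeps a latent code and updates it, in every round, by choosing the nearer of two noisy samples. The only loss is the unsquared distance to the chosen sample. Consider any distribution on the unit ball of $\mathbb R^d$ that $K$ points approximate with mean error $\varepsilon$; one can always take $\log K=O(d\log(1/\varepsilon))$. We prove that if each round's regression is solved to polynomially small excess loss, the latent codes stay nearly Gaussian and the resulting one-step generator is within $O(\varepsilon)$ of the data distribution in Wasserstein distance. This takes $\tilde O(\varepsilon^{-2}\log K)$ rounds with a $d$-dimensional latent, or $\tilde O(\log K)$ rounds with a latent that grows during training. The second count is optimal, up to logarithmic factors, for reconstructing the data through binary choices.

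## 1 Introduction

An implicit generative model draws a Gaussian vector $z$ and returns $T(z)$. Sampling costs one evaluation of $T$, but the likelihood is usually out of reach. Li and Malik (2018) proposed to train such a model by minimizing

$$\mathbb E\sum_{i=1}^n\min_{j\in[m]}\|x_i-T(z_j)\|^2,$$

where $x_1,\dots,x_n$ are the data and $z_1,\dots,z_m$ are independent draws from the prior. The method needs no discriminator or encoder, and every example contributes to the loss. Its descendants are now competitive one-step image generators (Vashist and Li, 2026).

This paper asks whether nearest-sample matching can learn an arbitrary high-dimensional distribution with a polynomial number of model samples.

### 1.1 Challenges in Nearest-Sample Training

The first obstacle is the cost of search. The $m$ samples form a random codebook, so a close match requires $m$ to be exponential in the intrinsic dimension of the data (see Song and Lee, 2026).

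The second obstacle is that close matches do not imply a correct model. Training uses latents that were *selected* for being close to the data, whereas generation uses latents from the prior (Vashist et al., 2024). The nearest-sample loss is known to be biased (Thiede and Brahma, 2019; Zhou et al., 2026). The equivalence with maximum likelihood stated by Li and Malik does not settle the matter, since it restricts the model family and in general needs weights that depend on the unknown maximum likelihood solution.

Staged search is a natural response to the first obstacle. CHIMLE selects one block of the latent at a time (Peng et al., 2022). Discrete distribution networks select among several outputs at every layer (Yang, 2025). Ohayon et al. (2025) select the noise of a pretrained diffusion model from a codebook. Each further selection, however, is another opportunity for the selected latents to depart from the prior. Methods that keep one latent per example (Han et al., 2017; Bojanowski et al., 2018) face the same issue. To our knowledge, no guarantee on the generated distribution that covers arbitrary data is known for staged nearest-sample training.

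Diffusion models do have polynomial guarantees for general data, provided their regression problems are solved accurately (Chen et al., 2023; Benton et al., 2024). Their samplers are iterative, and one-step generation calls for distillation or a different objective (Song et al., 2023).

### 1.2 Our Contribution

We overcome both obstacles under the same kind of assumption as in diffusion theory: the data are bounded, and a sequence of regressions is solved accurately. We assume no density, smoothness or manifold structure.

The method differs from IMLE in three ways. Each example keeps its latent between rounds and compares two samples near its current reconstruction. The distance is not squared. Finally, the samples carry a little output noise, of which the latent records only a part.

Let $\tilde O$ hide powers of $\log(1/\varepsilon)$ and $\log\log K$, and suppose that $K$ points approximate the data with mean error $\varepsilon$. With accurate regressions, we prove the following.

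- **The selected latents follow the prior.** Their KL divergence from the Gaussian is controlled by the excess training loss, although the loss has no term that asks for this (Theorem 1).
- **A generator $\mathbb R^d\to\mathbb R^d$ is learned in $\tilde O(\varepsilon^{-2}\log K)$ rounds,** to Wasserstein error $O(\varepsilon)$ (Theorem 2).
- **With a growing latent, $\tilde O(\log K)$ rounds suffice** (Theorem 3). Thus, for every bounded distribution, the matching error attainable by IMLE with $m$ samples is attainable, up to a constant factor and an additive $O(\varepsilon)$, with $\tilde O(\log m)$ samples per example.

We also give a version for finite data and finite model classes (Corollary 1).

The analysis builds on several known ideas. Feedback that leaves the transmitted signal looking like pure noise is the principle behind innovations in filtering (Kailath, 1968), posterior matching (Shayevitz and Feder, 2011) and stochastic localization (Eldan, 2013; Chen and Eldan, 2022). Drifts with zero conditional mean preserve marginals (Gyöngy, 1986), and Conforti et al. (2023) use them to define a dynamics for entropic optimal transport. Our contribution is to show that nearest-sample selection and the nearest-sample loss together produce such feedback, and to bound how quickly it yields a generator.

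### 1.3 Organization

Section 2 defines the method. Section 3 explains why a single round of search cannot suffice. Section 4 states the guarantees, Section 5 discusses their scope, and Section 6 concludes. All proofs are in the Appendix.

## 2 Persistent Implicit Maximum Likelihood Estimator

### 2.1 Intuition

Suppose an example $x$ has latent $y$. Perturb $T(y)$ slightly in two random directions and keep the perturbation that lands nearer to $x$. On average it points along the unit vector from $T(y)$ to $x$, so it carries information about $x$.

This unit vector is also the negative gradient of $\|x-T(y)\|$ with respect to $T(y)$. When $T$ minimizes the expected distance, the unit vectors of the examples that share a latent therefore cancel. Each example pushes its latent in an informative direction, while the population of latents feels no net push. This is the reason for leaving the distance unsquared.

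### 2.2 Definition

Let $d\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\gamma=\mathcal N(0,I_d)$. The data distribution $P$ is any probability measure on $\mathbb B$. It may be an empirical distribution. Logarithms are natural unless marked otherwise.

**Parameters.** Given an accuracy $\varepsilon\in(0,1/2]$ and a budget $\Lambda\ge5$, set

$$\delta=\frac{\varepsilon}{\sqrt{2\Lambda}},\qquad p=\Big\lceil2\log_2\frac1\delta\Big\rceil,\qquad \rho=\frac{\varepsilon\delta^2}{(26p)^2},\qquad L=\lceil4\pi p^2\Lambda\rceil. \tag{1}$$

The number of rounds is $L=O(\Lambda\log^2(\Lambda/\varepsilon))$. Put $\phi_i=(2i-1)\pi/(2p)$ for $i=1,\dots,2p$. Let $\alpha$ be the random variable with

$$\alpha=\tfrac12(-1)^{i+1}\sin\phi_i\quad\text{with probability}\quad\frac1{4p^2\sin^2(\phi_i/2)}. \tag{2}$$

Lemma 2 shows that these probabilities sum to one. Section 5.1 explains the choice.

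**Two samples.** Draw $w$ uniformly from $\mathbb B$. For $j=1,2$, draw a code $z_j\sim\gamma$, a nuisance vector $\eta_j\sim\gamma$ and a copy $\alpha_j$ of $\alpha$, all independently. Set

$$\zeta_j=\alpha_jz_j+\sqrt{1-\alpha_j^2}\,\eta_j,\qquad \nu_j=\varepsilon w+\rho\,\zeta_j/\sqrt d.$$

For a map $T$ and a latent $y$, the two samples are $T(y)+\nu_1$ and $T(y)+\nu_2$. If sample $J$ is nearer to the example, the *selected code* is $z_J$.

**Latents.** Let $T_0,\dots,T_L$ be measurable maps with values in $\mathbb B$, and let $X\sim P$. In round $t$, draw two fresh samples from $T_t$ at the current latent $Y_t$, and let $Z_{t+1}$ be the selected code. We consider two update rules:

- *Additive:* $Y_0=0$ and $Y_{t+1}=Y_t+Z_{t+1}$. The prior is $\gamma_t=\mathcal N(0,tI_d)$.
- *Concatenating:* $Y_0$ is empty and $Y_{t+1}=(Y_t,Z_{t+1})$. The prior is $\gamma_t=\gamma^{\otimes t}$.

The model $P_t$ is the law of $T_t(Y)$ for $Y\sim\gamma_t$. Under either rule, sampling from it takes one Gaussian draw and one evaluation of $T_t$.

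**Loss.** With the earlier maps held fixed, round $t$ minimizes the nearest-sample loss

$$\ell_t(T)=\mathbb E\min_{j\in\{1,2\}}\|X-T(Y_t)-\nu_j\|.$$

We write

$$e_t=\ell_t(T_t)-\inf_T\ell_t(T),\qquad \bar e=\frac1L\sum_{t=0}^{L-1}e_t,\qquad D_t=\mathbb E\|X-T_t(Y_t)\|.$$

The infimum is over all measurable maps into $\mathbb B$. Thus $e_t$ is the excess loss of the regression in round $t$, and $D_t$ is the reconstruction error.

### 2.3 Algorithm

**Algorithm 1 (Persistent IMLE).** The input is a dataset $x_1,\dots,x_n$ and model classes $\mathcal T_0,\dots,\mathcal T_L$ of maps into $\mathbb B$.

1. Initialize every latent $y_i$ to $Y_0$.
2. For $t=0,\dots,L$:
   1. For each $i$, independently draw codes $z_{i1},z_{i2}$ and perturbations $\nu_{i1},\nu_{i2}$ as above.
   2. Choose $T_t\in\mathcal T_t$ to minimize $\frac1n\sum_i\min_j\|x_i-T(y_i)-\nu_{ij}\|$, and record $\hat D_t=\frac1n\sum_i\|x_i-T_t(y_i)\|$.
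   3. Update each $y_i$ with the code of the sample nearer to $x_i$.
3. Under the additive rule, return the $T_t$ with the smallest $\hat D_t$ among $t<L$. Under the concatenating rule, return $T_L$.

## 3 Why One Round Is Not Enough

The complexity of the data will be measured by the quantization error

$$q_K=\min_{S\subset\mathbb B,\ |S|\le K}\mathbb E\operatorname{dist}(X,S).$$

For a dataset of $n$ points, $q_n=0$. For every $P$, we have $q_K\le\varepsilon$ once $K\ge(3/\varepsilon)^d$. If the support can be covered by $(A/r)^k$ balls of radius $r$ for every $r\le1$, then $K\ge(A/\varepsilon)^k$ is enough, whatever the ambient dimension.

**Proposition 1.**

*(a) Let a reconstruction $\hat X$ be a function of randomness independent of $X$ and of $L$ indices in $[m]$. The indices may be chosen in any way. Then $\mathbb E\|X-\hat X\|\ge q_{m^L}$.*

*(b) Let $P$ be uniform on the unit sphere and let $m\le e^{d/32}/6$. Then the point mass at the origin has smaller population IMLE loss than $P$ itself, whether or not the distance is squared.*

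These facts are elementary, and part (a) is the usual counting converse of source coding. It shows that a single search needs $K$ samples to get below $q_{K-1}$, and that binary choices need $\log_2K$ rounds to do so. Part (b) shows that too small a search also makes the objective prefer the wrong distribution.

## 4 Analysis

We first describe why the additive rule makes progress. To first order, the selected code has mean $\lambda u$, where $\lambda>0$ is a constant and $u$ is the unit vector from $T_t(Y_t)$ to $X$. At the regression optimum $\mathbb E[u\mid Y_t]=0$, so

$$\mathbb E\langle X,Y_{t+1}-Y_t\rangle\approx\lambda\,\mathbb E\langle X-T_t(Y_t),u\rangle=\lambda D_t.$$

As long as the reconstruction is poor, the correlation between data and latent grows linearly in $t$. But the latent remains Gaussian with variance $t$, so this correlation can only be of order $\sqrt t$. Hence the reconstruction must become good.

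The following theorems hold for arbitrary maps $T_0,\dots,T_L$, however they were obtained. They use the parameters (1)–(2), and regression errors enter through

$$\mathcal E=\sqrt{8\Lambda\bar e/\varepsilon}.$$

We write $W_1$ for the Wasserstein distance and $N_\sigma=\mathcal N(0,\sigma^2I_d)$.

**Theorem 1.** *Under either update rule, for every $t\le L$ and $\sigma>0$,*

$$D_{KL}\big(\operatorname{law}(Y_t)\,\|\,\gamma_t\big)\le(\varepsilon+\mathcal E)^2,$$

$$W_1(P,P_t)\le D_t+\sqrt2\,(\varepsilon+\mathcal E),$$

$$D_{KL}\big(P*N_\sigma\,\|\,P_t*N_\sigma\big)\le(\varepsilon+\mathcal E)^2+D_t/\sigma^2.$$

The last inequality is the link to maximum likelihood. Its left side is the amount by which the expected log-likelihood of the smoothed data under the smoothed model falls short of the maximum over all distributions. It remains to bound $D_t$.

**Theorem 2.** *Use the additive rule with $K\ge2$ and $\Lambda=2\varepsilon^{-2}\log K$. Let $t^*$ minimize $D_t$ over $t<L$. Then*

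$$D_{t^*}\le q_K+3\varepsilon+\mathcal E,\qquad W_1(P,P_{t^*})\le q_K+5\varepsilon+3\mathcal E.$$

**Theorem 3.** *Use the concatenating rule with $K\ge1$ and $\Lambda=48\log(8K/\varepsilon^3)$. Then*

$$D_L\le26q_K+19\varepsilon+3\mathcal E+e_L,\qquad W_1(P,P_L)\le26q_K+21\varepsilon+5\mathcal E+e_L.$$

We now examine what these bounds require. Their only condition on the data is boundedness, and their constants do not depend on $d$. To obtain error $O(q_K+\varepsilon)$, it suffices that $\bar e\le\varepsilon^3/\Lambda$ and, in Theorem 3, that $e_L\le\varepsilon$. For an arbitrary distribution on $\mathbb B$, error $O(\varepsilon)$ then takes $\tilde O(d/\varepsilon^2)$ additive rounds or $\tilde O(d)$ concatenating rounds. For data of covering dimension $k$, the factor $d$ is replaced by $k$.

Theorem 3 nearly matches Proposition 1(a). Suppose some procedure reaches reconstruction error $\varepsilon$ with $L'$ binary choices. Then $q_K\le\varepsilon$ for $K=2^{L'}$, and Theorem 3 reaches error $O(\varepsilon)$ in $\tilde O(L')$ rounds. This optimality statement concerns reconstruction error. We do not claim a lower bound for $W_1$ alone.

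The next result covers Algorithm 1 as written, with one latent per example and the same data in every round. Let $a_t=\min_{T\in\mathcal T_t}\ell_t(T)-\inf_T\ell_t(T)$ be the approximation error of the class in round $t$.

**Corollary 1.** *Let the data be i.i.d. from $P$ and let $\log|\mathcal T_t|\le h$ for all $t$. Suppose each minimization in Algorithm 1 is solved to within $e_{\mathrm{opt}}$. For $\beta\in(0,1)$, put*

$$s=\sqrt{\frac{2(L+1)h+2\log(4(L+1)/\beta)}{n}}.$$

*With probability at least $1-\beta$, we have $e_t\le a_t+e_{\mathrm{opt}}+2s$ for all $t$. On the same event, the returned model satisfies the bounds of Theorem 2 with $2s$ added, or those of Theorem 3, under the respective rule and choice of $\Lambda$.*

The contribution of finite data is therefore $O(\varepsilon)$ once $n$ is polynomial in $h$, $\log K$, $1/\varepsilon$ and $\log(1/\beta)$.

## 5 Discussion

### 5.1 Why Is Part of the Noise Discarded?

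Selection changes the mean of the code, and the regression cancels this change. It also changes higher odd moments, which the regression does not control. Recording only a correlated copy of the noise multiplies the degree-$k$ part of the distortion by $\mathbb E\alpha^k$. The law (2) makes this factor vanish for odd $k$ with $3\le k\le p$.

A constant $\alpha=\sqrt\delta$ also works. With $\rho$ reduced accordingly, the same proofs need $O(\Lambda/\delta)$ rounds, which is still polynomial.

### 5.2 Is This a Diffusion Model?

Both methods rest on sequences of regressions, and the concatenating rule is a localization process. There are two differences. Here the path from data to noise depends on the fitted maps and follows no noise schedule. Also, the noise at its end nearly determines the example, so one map suffices for generation and the others can be discarded.

### 5.3 Does the Regression Assumption Hide the Difficulty?

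It contains part of it. We do not bound the network size needed to make $a_t$ small, or the time needed to make $e_{\mathrm{opt}}$ small. The sample size in Corollary 1 is also not meant to be minimax; see Stéphanovitch et al. (2024) for such rates. What the theorems remove are the obstacles of Section 3, which persist even with unlimited data, unlimited capacity and exact optimization. We have not evaluated the method experimentally.

## 6 Conclusion

The bias that nearest-sample selection introduces into a latent code is, to first order, the gradient of the unsquared nearest-sample loss. Minimizing that loss therefore removes the bias across the population while preserving the information about each example. Given accurate regressions, repeating the step learns a one-step generator for any bounded distribution, with a number of samples per example that is nearly logarithmic in the size of the codebook a single search would need.

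## 7 Appendix

We begin with four lemmas. Define

$$f(v)=\mathbb E\|v-\varepsilon w\|,\qquad u(v)=\mathbb E\frac{v-\varepsilon w}{\|v-\varepsilon w\|},\qquad \lambda=\frac1{2\sqrt\pi\,p},\qquad \tau=2^{-p-4}+\sqrt{6\rho/\varepsilon}.$$

The choices in (1) give

$$\Lambda\le\lambda^2L\le2\Lambda,\qquad \tau/\lambda+2\sqrt{3\rho/\varepsilon}\le\delta\le\tfrac13. \tag{3}$$

To check the second part, note that $p2^{-p/2}\le1.1$ and $2^{-p/2}\le\delta$, so $2^{-p-4}/\lambda\le\delta/2$. The remaining terms sum to at most $13p\sqrt{\rho/\varepsilon}=\delta/2$.

**Lemma 1.** *The function $f$ is a nondecreasing function of $\|v\|$. For all $v,b\in\mathbb R^d$:*

1. $\mathbb E\|v-\varepsilon w\|^{-1}\le2/\varepsilon$.
2. $\|v\|\le f(v)\le\|v\|+\varepsilon$, *and* $\langle u(v),v\rangle\ge\|v\|-\varepsilon$.
3. $f(v-b)\le f(v)-\langle u(v),b\rangle+\|b\|^2/\varepsilon$.
4. $\big|\mathbb E\min_j\|v-\nu_j\|-f(v)\big|\le\sqrt2\rho$.

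*Proof.* The function $f$ is convex and rotation invariant, which gives monotonicity. Write $V=v-\varepsilon w$ and $U=V/\|V\|$.

Comparing volumes gives $\Pr(\|V\|\le r)\le\min\{1,(r/\varepsilon)^d\}=\Pr(\|\varepsilon w\|\le r)$. Hence $\mathbb E\|V\|^{-1}\le d/((d-1)\varepsilon)\le2/\varepsilon$, which is part 1.

The bounds on $f$ in part 2 follow from Jensen's inequality and the triangle inequality. The last claim of part 2 follows by averaging $\langle U,v\rangle\ge\|V\|-\varepsilon$.

Concavity of the square root gives $\|V-b\|\le\|V\|-\langle U,b\rangle+\|b\|^2/(2\|V\|)$. Averaging and using part 1 proves part 3.

Finally, $\zeta_1$ and $\zeta_2$ are independent standard Gaussian vectors, so $\mathbb E\max_j\|\zeta_j\|\le\sqrt{2d}$. This proves part 4. ∎

**Lemma 2.** *Equation (2) defines a probability law. It satisfies $\mathbb E\alpha=1/(2p)$, and $|\mathbb E\alpha^k|\le2^{-p-1}$ for every odd $k\ge3$.*

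*Proof.* The interpolation formula of Riesz (1914) states that every trigonometric polynomial $g$ of degree at most $p$ satisfies

$$g'(0)=\frac1{4p}\sum_{i=1}^{2p}\frac{(-1)^{i+1}g(\phi_i)}{\sin^2(\phi_i/2)}.$$

Taking $g(\phi)=\sin p\phi$ shows that the probabilities sum to one. Taking $g(\phi)=(\frac12\sin\phi)^k$ for odd $k\le p$ gives $\mathbb E\alpha^k=g'(0)/p$. This equals $1/(2p)$ for $k=1$ and zero otherwise. For $k>p$, use $|\alpha|\le1/2$. ∎

**Lemma 3.** *Suppose the example minus the current reconstruction equals $v$. Then the selected code has a density $r_v$ with respect to $\gamma$ such that $0\le r_v\le2$ and*

$$\big\|r_v-1-\lambda\langle\,\cdot\,,u(v)\rangle\big\|_{L^2(\gamma)}\le\tau.$$

*Proof.* Ties have probability zero. By exchangeability, $r_v(z)=2\Pr(J=1\mid z_1=z)$, which lies in $[0,2]$.

With $V$ and $U$ as in Lemma 1, let $J_0$ maximize $\langle\zeta_j,U\rangle$, and put $r^0_v(z)=2\Pr(J_0=1\mid z_1=z)$. We first analyse $r_v^0$ and then compare it with $r_v$.

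Let $\Phi$ be the standard normal distribution function. Then $\Pr(J_0=1\mid\zeta_1,w)=\Phi(\langle\zeta_1,U\rangle)$. Since $2\Phi-1$ is odd, its expansion in orthonormal Hermite polynomials has the form

$$2\Phi=1+\sum_{k\text{ odd}}c_kH_k.$$

Gaussian integration by parts gives $c_1=1/\sqrt\pi$. For a standard normal $\xi$, the variable $2\Phi(\xi)$ is uniform on $[0,2]$, so $\sum_kc_k^2=1/3$. Hence $\sum_{k\ge3}c_k^2=1/3-1/\pi<1/64$.

Mehler's identity $\mathbb E H_k(ax+\sqrt{1-a^2}\,\xi)=a^kH_k(x)$ now gives

$$2\Pr(J_0=1\mid z_1=z,w)=1+\sum_{k\text{ odd}}c_k\,\mathbb E[\alpha^k]\,H_k(\langle z,U\rangle).$$

By Lemma 2, the term $k=1$ is $\lambda\langle z,U\rangle$, and the remaining terms have total $L^2(\gamma)$ norm at most $2^{-p-4}$. Averaging over $w$ yields

$$\big\|r^0_v-1-\lambda\langle\,\cdot\,,u(v)\rangle\big\|_{L^2(\gamma)}\le2^{-p-4}.$$

Next, put $b=\rho(\zeta_1+\zeta_2)/(2\sqrt d)$. Expanding the squared distances shows that

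$$J=1\iff\langle\zeta_1-\zeta_2,V-b\rangle>0,\qquad J_0=1\iff\langle\zeta_1-\zeta_2,V\rangle>0.$$

The vector $\zeta_1-\zeta_2$ is isotropic and independent of $(V,b)$. Given $(V,b)$, the two choices therefore differ with probability $\angle(V,V-b)/\pi\le\|b\|/\|V\|$. Since $b$ is independent of $V$ and $\mathbb E\|b\|\le\rho/\sqrt2$, Lemma 1 gives $\Pr(J\ne J_0)\le\sqrt2\rho/\varepsilon$. By Jensen's inequality,

$$\|r_v-r_v^0\|^2_{L^2(\gamma)}\le4\Pr(J\ne J_0)\le6\rho/\varepsilon.$$

The triangle inequality completes the proof. ∎

For the rest of the Appendix, write

$$u_t=u\big(X-T_t(Y_t)\big),\qquad g_t=\mathbb E[u_t\mid Y_t],\qquad \Delta=\Big(\frac1L\sum_{t<L}\mathbb E\|g_t\|^2\Big)^{1/2}+\frac\tau\lambda,\qquad \kappa=\lambda^2L\Delta^2.$$

**Lemma 4.** *We have $\Delta\le(\varepsilon+\mathcal E)/\sqrt{2\Lambda}$ and $\kappa\le(\varepsilon+\mathcal E)^2$. Moreover, $D_{KL}(\operatorname{law}(Y_t)\,\|\,\gamma_t)\le\kappa$ for every $t\le L$.*

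*Proof.* Let $F_t(T)=\mathbb Ef(X-T(Y_t))$. By part 4 of Lemma 1, every measurable map $T$ into $\mathbb B$ satisfies

$$F_t(T_t)\le F_t(T)+e_t+3\rho. \tag{4}$$

Take $T$ to be the projection of $T_t+\frac\varepsilon2g_t$ onto $\mathbb B$. Projection does not increase the distance to $X$, and $f$ is monotone. Part 3 of Lemma 1 therefore gives

$$F_t(T)\le F_t(T_t)-\frac\varepsilon2\,\mathbb E\langle u_t,g_t\rangle+\frac\varepsilon4\,\mathbb E\|g_t\|^2=F_t(T_t)-\frac\varepsilon4\,\mathbb E\|g_t\|^2.$$

Thus $\mathbb E\|g_t\|^2\le4(e_t+3\rho)/\varepsilon$. By (3),

$$\Delta\le2\sqrt{\bar e/\varepsilon}+\delta=(\varepsilon+\mathcal E)/\sqrt{2\Lambda}.$$

The bound on $\kappa$ follows because $\lambda^2L\le2\Lambda$.

Given $Y_t$, the density of $Z_{t+1}$ with respect to $\gamma$ is $\bar r_t=\mathbb E[r_{X-T_t(Y_t)}\mid Y_t]$. By Lemma 3,

$$\|\bar r_t-1\|_{L^2(\gamma)}\le\lambda\|g_t\|+\tau.$$

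Under either update rule, $Y_{t+1}$ is a function of $(Y_t,Z_{t+1})$ that maps $\gamma_t\otimes\gamma$ to $\gamma_{t+1}$. Data processing, the chain rule and the inequality $D_{KL}\le\chi^2$ give

$$D_{KL}(\operatorname{law}(Y_{t+1})\,\|\,\gamma_{t+1})\le D_{KL}(\operatorname{law}(Y_t)\,\|\,\gamma_t)+\mathbb E(\lambda\|g_t\|+\tau)^2.$$

The divergence is zero at $t=0$. By Minkowski's inequality, the increments sum to at most $\lambda^2L\Delta^2=\kappa$. ∎

We now prove the results of Sections 3 and 4.

**Proof of Proposition 1.** For (a), condition on the randomness. Then $\hat X$ takes at most $m^L$ values, and projecting them onto $\mathbb B$ does not increase their distance to $X$.

For (b), the point mass has loss $1$. If $X$ and $X'$ are independent and uniform on the sphere, the spherical cap bound gives $\Pr(\langle X,X'\rangle>1/4)\le e^{-d/32}$ (Ball, 1997). So with probability at least $5/6$, all $m$ samples from $P$ are at squared distance at least $3/2$ from $X$. The loss of $P$ is thus at least $\frac56\sqrt{3/2}>1$ for the unsquared distance, and at least $5/4$ for the squared distance. ∎

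**Proof of Theorem 1.** The first inequality is Lemma 4.

The law of $T_t(Y_t)$ is within $D_t$ of $P$ in $W_1$. By Pinsker's inequality, it is within $\sqrt{\kappa/2}$ of $P_t$ in total variation. Since $\mathbb B$ has diameter $2$, the second inequality follows.

For the third, let $\xi\sim\gamma$ be independent of everything else. Compare the law of $(Y_t,X+\sigma\xi)$ with that of $(Y,T_t(Y)+\sigma\xi)$ for $Y\sim\gamma_t$. By the chain rule and convexity, their KL divergence is at most

$$\kappa+\frac{\mathbb E\|X-T_t(Y_t)\|^2}{2\sigma^2}\le\kappa+\frac{D_t}{\sigma^2}.$$

Discarding the first coordinate can only decrease the divergence. ∎

**Proof of Theorem 2.** Let $S$ attain $q_K$, and let $\hat X$ be a point of $S$ nearest to $X$, chosen as a function of $X$. Since $\|\hat X\|\le1$, Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathbb E\langle\hat X,Z_{t+1}\rangle\ge\lambda\,\mathbb E\langle\hat X,u_t\rangle-\tau.$$

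Decompose $\hat X=(X-T_t(Y_t))+(\hat X-X)+T_t(Y_t)$. For the first term, use part 2 of Lemma 1. For the second, use $\|u_t\|\le1$. For the third, condition on $Y_t$ and use $\|T_t(Y_t)\|\le1$. This gives

$$\mathbb E\langle\hat X,u_t\rangle\ge D_t-\varepsilon-q_K-\mathbb E\|g_t\|.$$

Summing over $t<L$, we obtain

$$\mathbb E\langle\hat X,Y_L\rangle\ge\lambda L\,(D_{t^*}-\varepsilon-q_K-\Delta). \tag{5}$$

For an upper bound, recall the Donsker–Varadhan inequality $\mathbb E_\mu\psi\le D_{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^\psi$. Apply it with $\mu=\operatorname{law}(Y_L)$, $\mu'=\gamma_L$ and $\psi(y)=a\max_{c\in S}\langle c,y\rangle$ for $a>0$. By Lemma 4,

$$a\,\mathbb E\langle\hat X,Y_L\rangle\le\kappa+\log K+a^2L/2.$$

Optimizing over $a$ gives $\mathbb E\langle\hat X,Y_L\rangle\le\sqrt{2L(\log K+\kappa)}$. Together with (5), this yields

$$D_{t^*}\le q_K+\varepsilon+\Delta+\sqrt{\frac{2\log K}{\lambda^2L}}+\sqrt{\frac{2\kappa}{\lambda^2L}}\le q_K+2\varepsilon+(1+\sqrt2)\Delta.$$

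As $\Lambda\ge5$, Lemma 4 gives $(1+\sqrt2)\Delta\le\varepsilon+\mathcal E$. This proves the first bound, and Theorem 1 gives the second. ∎

**Proof of Theorem 3.** We show that, with high probability, most of the reconstructions $T_t(Y_t)$ are close to $X$. We then compare $T_L$ with a map that picks one of them by majority.

*Cells.* Let $S$ attain $q_K$. Assign to each $x\in\mathbb B$ a nearest centre $c\in S$ and the smallest radius in $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ that is at least $\|x-c\|$. This partitions $\mathbb B$ into at most $4K/\varepsilon$ cells $A$, with centres $c_A$ and radii $b_A$. We ignore cells of probability zero. If $A(X)$ is the cell containing $X$, then

$$\mathbb E\,b_{A(X)}\le2q_K+\varepsilon.$$

Call a round $t<L$ *bad for $A$* if $\|T_t(Y_t)-c_A\|>4b_A$. Let $N_A$ be the number of such rounds, which is a function of $Y_L$.

*A bad round is informative.* Let $r_{A,t}$ be the density of $Z_{t+1}$ with respect to $\gamma$, given $Y_t$ and $X\in A$. It is a mixture of the densities $r_{x-T_t(Y_t)}$ over $x\in A$.

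In a bad round, each vector $x-T_t(Y_t)-\varepsilon w$ with $x\in A$ lies within $2b_A$ of $c_A-T_t(Y_t)$. It therefore makes an angle of at most $\pi/6$ with that vector. So every mixture of the vectors $u(x-T_t(Y_t))$ over $x\in A$ has norm at least $\sqrt3/2$. By Lemma 3 and (3),

$$\|r_{A,t}-1\|_{L^2(\gamma)}\ge\tfrac{\sqrt3}2\lambda-\tau\ge\lambda/2.$$

Since $r_{A,t}\le2$,

$$1-\int\sqrt{r_{A,t}}\,d\gamma=\frac12\int\frac{(r_{A,t}-1)^2}{(1+\sqrt{r_{A,t}})^2}\,d\gamma\ge\frac{\lambda^2}{48}.$$

In every other round, $\int\sqrt{r_{A,t}}\,d\gamma\le1$.

*Bad rounds are rarely a majority.* Let $R_A=\prod_{t<L}r_{A,t}(z_{t+1})$ be the density of $Y_L=(z_1,\dots,z_L)$ given $X\in A$, with respect to $\gamma_L$. Whether round $t$ is bad depends only on $Y_t$. Integrating out $z_L,\dots,z_1$ in this order therefore gives

$$\int\sqrt{R_A}\;e^{\lambda^2N_A/48}\,d\gamma_L\le1.$$

The unconditional density of $Y_L$ is $R=\sum_AP(A)R_A$. Where $R\le2$, we have $P(A)R_A\le\sqrt{2P(A)R_A}$. By the Cauchy–Schwarz inequality over cells and the choice of $\Lambda$,

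$$\Pr\big(N_{A(X)}\ge L/2,\ R(Y_L)\le2\big)\le\sum_A\sqrt{2P(A)}\,e^{-\lambda^2L/96}\le\sqrt{8K/\varepsilon}\;e^{-\Lambda/96}=\varepsilon.$$

By Lemma 4 and Pinsker's inequality,

$$\Pr(R(Y_L)>2)\le2\int(R-1)_+\,d\gamma_L\le\sqrt{2\kappa}.$$

Hence $\Pr(N_{A(X)}\ge L/2)\le\varepsilon+\sqrt{2\kappa}$.

*A comparison map.* We use the standard majority selection rule (see Hsu and Sabato, 2016). For each of the points $T_0(Y_0),\dots,T_{L-1}(Y_{L-1})$, consider the smallest closed ball centred at it that contains more than $L/2$ of these points, counted with multiplicity. Let $T^*(Y_L)$ be the first point for which this ball is smallest. Each $Y_t$ is a prefix of $Y_L$, so $T^*$ is a measurable map into $\mathbb B$.

Suppose $X\in A$ and $N_A<L/2$. Then more than half of the points lie within $4b_A$ of $c_A$. The ball around $T^*(Y_L)$ thus has radius at most $8b_A$ and contains one of those points. It follows that

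$$\|X-T^*(Y_L)\|\le b_A+4b_A+8b_A=13b_A.$$

In all other cases the distance is at most $2$. Therefore

$$\mathbb E\|X-T^*(Y_L)\|\le13(2q_K+\varepsilon)+2(\varepsilon+\sqrt{2\kappa}).$$

By part 2 of Lemma 1 and (4),

$$D_L\le F_L(T^*)+e_L+3\rho\le26q_K+16\varepsilon+2\sqrt{2\kappa}+e_L+3\rho.$$

Now $\sqrt\kappa\le\varepsilon+\mathcal E$ and $3\rho\le\varepsilon/100$. This proves the first bound, and Theorem 1 gives the second. ∎

**Proof of Corollary 1.** Draw the noise for all examples and rounds in advance. Fix $t$ and a sequence $(T_0,\dots,T_{t-1},T)\in\mathcal T_0\times\dots\times\mathcal T_t$. For this fixed sequence, the latent $y_i$ in round $t$ depends only on $x_i$ and its own noise. Hence each of the two families

$$\min_j\|x_i-T(y_i)-\nu_{ij}\|-\min_j\|x_i-\nu_{ij}\|\in[-1,1],\qquad \|x_i-T(y_i)\|\in[0,2]$$

is i.i.d. over $i$.

There are at most $2(L+1)e^{(L+1)h}$ such families in total. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all their averages are within $s$ of their means. This event covers the sequence that the algorithm chooses.

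The subtracted term in the first family does not depend on $T$. So $\ell_t(T_t)\le\min_{T\in\mathcal T_t}\ell_t(T)+e_{\mathrm{opt}}+2s$, which is the claimed bound on $e_t$. The second family gives $|\hat D_t-D_t|\le s$. Under the additive rule, the returned round therefore has reconstruction error at most $D_{t^*}+2s$. Theorems 1–3, applied to the chosen maps, complete the proof. ∎
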